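\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\mathsf k}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Norm minimization by a near-optimal number of projections}
\author{Claude}
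\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection methods for basis pursuit reach the data only through the orthogonal projection onto the solution set of a linear system. We determine how many such projections are needed, for the $\ell_1$-norm and for every other norm on $\RR^n$. Let $s_k$ and $s_k^\circ$ be the largest margins with which the unit ball and the dual unit ball can be split by hyperplanes along a binary tree of depth $k$, and take the least $k$ with $s_ks_k^\circ<\eps$. Up to logarithmic factors, $k$ projections suffice to minimize the norm within a factor $1+\eps$. For every norm and every approximation factor of at least $2$, no deterministic method can do with fewer. The formula yields $n^{1/3}\eps^{-2/3}$ for basis pursuit, where it is also optimal for small $\eps$, and explicit answers for all symmetric norms, group norms and the nuclear norm. The upper bound rests on a geometric result: after a few directions are removed, the tree margins of any unit ball at all small depths are controlled by its margin at one large depth.
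\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to recover a structured signal from measurements $Ax=b$, where $A\in\RR^{m\times n}$ has full row rank, is to solve the \emph{Norm Minimization Problem}
\begin{equation}\label{NM}
\min\|x\|\qquad\text{s.t.}\qquad Ax=b.\tag{NM}
\end{equation}
The norm encodes the structure. The $\ell_1$-norm gives basis pursuit~\cite{CDS}, while group sparsity, low rank and many other models have norms of their own~\cite{CRPW}. We write $\Mcal\coloneqq\{x\mid Ax=b\}$, and $\bar r$ for the optimal value of~\eqref{NM}. The unit balls of the norm and of its dual $\|\cdot\|_*$ are $\Bcal$ and $\Bcal^\circ$. Distances, projections and unit vectors are always Euclidean. We set
\[
R(X)\coloneqq\sup_{x\in X}\|x\|_2,\qquad \kappa\coloneqq R(\Bcal)R(\Bcal^\circ)\ge1 .
\]

Behling, Bello-Cruz, Santos and Silva~\cite{BBSS} solve basis pursuit by running alternating projections between $\Mcal$ and a growing ball $r\Bcal$ that is kept disjoint from it. Their radii converge to $\bar r$ with rate $1-\omega/\sqrt n$, where $\omega$ is an error bound constant of the instance. Each outer step is the limit of an inner loop, so this rate does not bound the number of projections onto $\Mcal$. Yet these projections carry all the information about the data, and each of them requires a linear solve with $AA^\top$. We ask how many of them the best method of this kind needs.

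A \emph{projection method} is a deterministic procedure that knows the norm, evaluates $P_\Mcal$ at adaptively chosen points, and returns a point of $\Mcal$. All other operations, including projections onto balls, are free. Let $N(\eps)$ be the least number of evaluations with which some projection method returns $x$ with $\|x\|\le(1+\eps)\bar r$ for every $\Mcal$.

Accelerated gradient descent on $\dist(\cdot,\Mcal)^2$ tests a radius with $O(\kappa/\eps)$ projections~\cite{Nesterov}, and this Euclidean rate is optimal for linear equations~\cite{Nemirovsky}. The shape of the ball can help, however. Ouyang~\cite{Ouyang} minimizes convex quadratics over the $\ell_1$-ball with error $O(T^{-3})$ after $T$ gradients, and Karmarkar, O'Carroll and Sidford~\cite{KOS} obtain the corresponding exponent for matrix games. Either result lowers the count for basis pursuit from $\sqrt n/\eps$ to about $n^{1/3}\eps^{-2/3}$. Lower bounds for matrix games are in~\cite{KS,WF}, and faster rates for general convex functions on $\ell_p$-balls are in~\cite{BGMM,MBGM,Loginov}. We know of no earlier result that determines $N(\eps)$ for a general norm.

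The answer involves both $\Bcal$ and $\Bcal^\circ$, through the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari~\cite{RST}. We use it in the following form.

\begin{definition}\label{def:tree}
A \emph{$\sigma$-tree of depth $k$} in $X\subset\RR^n$ consists of \emph{leaves} $x_\xi\in X$, indexed by $\xi\in\{-1,1\}^k$, together with unit \emph{directions} $e_t$ and real thresholds $h_t$ that depend only on $\xi_1,\dots,\xi_{t-1}$, such that
\[
\xi_t\bigl(\scal{e_t}{x_\xi}-h_t\bigr)\ge\sigma\qquad\text{for all }\xi\text{ and }t=1,\dots,k .
\]
The \emph{margin} $s_k(X)$ is the supremum of the $\sigma$ for which such a tree exists. For $\sigma>0$, the largest depth of a $\sigma$-tree in a nonempty bounded set $X$ is denoted by $D_\sigma(X)$.
\end{definition}

Throughout, $C$ denotes an absolute constant that may change from line to line, and
\[
\kk(\eps)\coloneqq\min\{k\ge1\mid s_k(\Bcal)\,s_k(\Bcal^\circ)<\eps\},\qquad
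L\coloneqq\log_2\bigl(2n\kappa(1+1/\eps)\bigr).
\]

\begin{theorem}\label{thm:main}
For every norm on $\RR^n$,
\begin{itemize}
\item[(i)] $N(\eps)\le CL^7\,\kk(\eps)$ for all $\eps>0$;
\item[(ii)] $N(\eps)\ge \kk(\eps)/(CL^3)$ for all $\eps\ge1$.
\end{itemize}
\end{theorem}

No uniqueness, error bound or sparsity is assumed. Some restriction on $\eps$ is necessary in (ii), since one projection minimizes the Euclidean norm exactly. For basis pursuit we prove the lower bound down to $\eps=1/n$.

As in~\cite{BBSS}, our method tests whether $r\Bcal$ and $\Mcal$ are disjoint. It stores everything that the projections have revealed. Let $c\coloneqq P_\Mcal(0)$. To \emph{explore} a point $v$ is to compute $u\coloneqq P_\Mcal(v)-c\in\ker A$, to add $u$ to a stored subspace $U$, and to add $v-u\in(\ker A)^\perp$ to a stored subspace $V$. The points to explore are supplied by two \emph{center rules}, one for each ball. Each consists of a subspace and of a map that assigns a point to a convex set. The test is stated in Algorithm~\ref{alg}.

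\begin{algorithm}[H]\small
\caption{Two-sided consistency test}\label{alg}
\begin{algorithmic}[1]
\Require $r>0$, $\gamma>0$, center rules $(E,z)$ for $\Bcal$ and $(E',z')$ for $\Bcal^\circ$
\State Set $c\coloneqq P_\Mcal(0)$, $U\coloneqq\{0\}$, $V\coloneqq\RR c$, and explore a basis of $E+E'$
\Loop
\State $X\coloneqq\{x\in\Bcal\mid P_Vx=c/r\}$
\State $Y\coloneqq\{y\in\Bcal^\circ\mid P_Uy=0,\ \scal cy\ge(1+\gamma)r\}$
\State If $X=\emptyset$, \Return ``inconsistent''
\State If $Y=\emptyset$, \Return a minimizer of $\|\cdot\|$ on $c+U$
\State Explore $z(X)$ and $z'(Y)$
\EndLoop
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:well} shows that the test is correct and reduces its cost to the quality of the center rules. Section~\ref{sec:conv} constructs these rules and proves Theorem~\ref{thm:main}(i). The lower bound is the subject of Section~\ref{sec:lower}. In Section~\ref{sec:examples} we evaluate the formula for concrete norms, and Section~\ref{sec:concluding} states what remains open.

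\section{Well-definedness of Algorithm~\ref{alg}}\label{sec:well}

We first check the two outputs, and show that $X$ and $Y$ cannot both be close to the explored subspace.

\begin{lemma}\label{lem:product}
In each pass through the loop of Algorithm~\ref{alg}, with $Q\coloneqq U\oplus V$,
\begin{itemize}
\item[(i)] if $X=\emptyset$, then $r<\bar r$;
\item[(ii)] if $Y=\emptyset$, then $c+U\subset\Mcal$ contains a point of norm less than $(1+\gamma)r$;
\item[(iii)] if both sets are nonempty, then $\dist(X,Q)\dist(Y,Q)\ge\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Every $x\in\Mcal$ satisfies $P_Vx=c$, which gives (i). Item (ii) follows from the duality formula $\min_{x\in c+U}\|x\|=\max\{\scal cy\mid y\in\Bcal^\circ,\ P_Uy=0\}$. For (iii), take $x\in X$ and $y\in Y$. Then
\[
1\ge\scal xy=\scal{P_Vx}{y}+\scal{x}{P_Uy}+\scal{P_{Q^\perp}x}{P_{Q^\perp}y}
\ge1+\gamma-\dist(x,Q)\dist(y,Q).\qedhere
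\]
\end{proof}

\begin{definition}\label{def:rule}
A \emph{center rule of margin $\rho$ and length $T$} for $\Bcal$ consists of a subspace $E$ with $\dim E\le T$ and, for each nonempty compact convex $X\subset\Bcal$, a point $z(X)$ and an integer $\rk(X)\in[0,T]$. We require that $X'\subset X$ implies $\rk(X')\le\rk(X)$, with strict inequality if $\dist(X',z(X)+E)\ge\rho$.
\end{definition}

\begin{theorem}\label{thm:well}
If the two center rules have length $T$ and margins with $\rho\rho'\le\gamma$, then Algorithm~\ref{alg} stops after at most $6T+3$ projections.
\end{theorem}

\begin{proof}
Let $X,Y$ and $X_+,Y_+$ be the sets of two consecutive passes that do not stop. Then $X_+\subset X$ and $Y_+\subset Y$. In the second pass, $Q$ contains $z(X)+E$ and $z'(Y)+E'$. By Lemma~\ref{lem:product}(iii), either $\dist(X_+,Q)\ge\rho$ or $\dist(Y_+,Q)\ge\rho'$. The sum of the two ranks therefore decreases, and at most $2T+1$ passes do not stop. Each of them uses two projections, and the initialization uses at most $2T+1$.
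\end{proof}

\section{Convergence analysis}\label{sec:conv}

In this section we show that every unit ball has a center rule whose margin is of order $s_k(\Bcal)$ and whose length is $k$, up to logarithmic factors.

Below, $g$ is a standard Gaussian vector of the appropriate dimension, $w(X)\coloneqq\EE\sup_{x\in X}\scal gx$ is the Gaussian width, and $\lambda_j(\cdot)$ is the $j$th largest singular value. We use the minimax theorem and the following classical results; see~\cite[Thm.~2.5]{Pisier} for the first and~\cite{Vershynin} for the others.

\begin{fact}\label{fact}
\leavevmode
\begin{itemize}
\item[(i)] \textup{(Pisier)} If $x(g)\in\Bcal$ is measurable and $\Lambda\coloneqq\EE[x(g)g^\top]$, then $\EE\|\Lambda g\|\le C\log(2n)$.
\item[(ii)] \textup{(Sudakov)} For every $j\ge1$, a bounded set $X$ can be partitioned into at most $e^{j/32}$ cells of diameter at most $Cw(X)/\sqrt j$.
\item[(iii)] \textup{(Chevet)} If $G$ is a standard Gaussian matrix with $d$ rows and $H$ is a fixed matrix, then $\EE\lambda_1(GH)\le C(\sqrt d\,\lambda_1(H)+\|H\|_F)$.
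\item[(iv)] \textup{(Hoeffding)} A rule that guesses $t$ independent fair signs, each from the earlier ones, is right at least $3t/4$ times with probability at most $e^{-t/8}$.
\end{itemize}
\end{fact}

\subsection{Elementary properties of trees}

\begin{lemma}\label{lem:split}
Consider a $\sigma$-tree of depth $k\ge1$ in $X$, with $\sigma>0$. Then
\begin{itemize}
\item[(i)] $\sigma\le R(X)$ and $k\le n\log_2(1+R(X)/\sigma)$;
\item[(ii)] for every set $S$ of at least two leaves, there is a node each of whose two branches contains at least $|S|/(2k)$ members of $S$.
\end{itemize}
\end{lemma}

\begin{proof}
Distinct leaves are at least $2\sigma$ apart, so (i) follows by comparing volumes. For (ii), walk down from the root, always into the branch with more members of $S$. If every branch left behind had fewer than $|S|/(2k)$ members, the final leaf would hold more than $|S|/2\ge1$ of them.
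\end{proof}

Suppose that $\Bcal$ and $\Bcal^\circ$ contain trees of depth $k$ with margins $\sigma,\sigma'$ and $\sigma\sigma'\ge\eps/C$. By (i), both $R(\Bcal)/\sigma$ and $R(\Bcal^\circ)/\sigma'$ are at most $\kappa/(\sigma\sigma')$. Their logarithms are thus $O(L)$, and so is $\log(2k)$. We use this to show that constant factors in the argument of $\kk$ matter little.

\begin{lemma}\label{lem:stable}
For every $\eps>0$, we have $\kk(\eps/400)\le CL\,\kk(\eps)$.
\end{lemma}

\begin{proof}
We may assume $k\coloneqq\kk(\eps/400)-1\ge1$. The two balls then contain trees of depth $k$ with $\sigma\sigma'=\eps/900$. It suffices to find in each ball a tree of depth $\lfloor k/(CL)\rfloor$ with $30$ times the margin. We do so for $\Bcal$, and write $R=R(\Bcal)$.

Let $S$ be a large set of leaves, let $z$ be its mean, and start with $S_1\coloneqq S$. Let $p\coloneqq P_{\conv S_1}(z)$. At the node given by Lemma~\ref{lem:split}(ii) for $S_1$, one branch lies in a halfspace at distance at least $\sigma$ from $p$. Keep only the members of $S_1$ in that branch. Since $\|x-z\|_2^2\ge\|p-z\|_2^2+\|x-p\|_2^2$ on $\conv S_1$, this increases $\dist(z,\conv S_1)^2$ by at least $\sigma^2$. After $62^2$ repetitions, some unit vector $u$ satisfies $\scal u{x-z}\ge62\sigma$ on $S_1$.

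On $S$, the function $\scal u{x-z}$ has mean zero and is at least $-2R$. Hence it is at most $2\sigma$ on a subset $S_2$ with $|S_2|\ge|S|\sigma/(R+\sigma)$. The sets $S_1$ and $S_2$ are separated with margin $30\sigma$, and each holds a fraction at least $2^{-CL}$ of $S$. Starting from all $2^k$ leaves and recursing on both subsets gives the required tree.
\end{proof}

A \emph{predictor} reads unit vectors $e_1,e_2,\dots$ and outputs a number $p_t$ after reading $e_t$. The next lemma is a version of the covering bound of~\cite{RST}, which builds on~\cite{Littlestone,BPS}. We include the proof for completeness.

\begin{lemma}\label{lem:predict}
Let $X$ be nonempty and bounded, and let $\alpha>0$. There is a family of at most $(4n(1+R(X)/\alpha))^{D_\alpha(X)}$ predictors with the following property. For every $x\in X$ and every sequence of at most $2n$ unit vectors, some member is \emph{accurate}, that is, $|p_t-\scal{e_t}x|\le2\alpha$ for all $t$.
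\end{lemma}

\begin{proof}
Cover $[-R(X),R(X)]$ by $J\le1+R(X)/\alpha$ consecutive half-open intervals of length $2\alpha$. A predictor maintains a set $X'$, initially $X$. The vector $e_t$ divides $X'$ into parts according to the interval containing $\scal{e_t}{\cdot}$. Two nonempty parts with the same $D_\alpha$ as $X'$ must come from adjacent intervals, since otherwise their trees could be joined into a deeper one. So some number is within $2\alpha$ of all values of $\scal{e_t}{\cdot}$ on such parts. This number is the default output.

A predictor also has a list of at most $D_\alpha(X)$ corrections, each consisting of a time and an interval. At that time it outputs the midpoint of the interval and replaces $X'$ by the corresponding part. There are at most $(2nJ+1)^{D_\alpha(X)}$ lists. Given $x$ and the vectors, make a correction, with the true interval, whenever the default is inaccurate. Then $x$ stays in $X'$ and each correction lowers $D_\alpha(X')$, so one of the lists suffices.
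\end{proof}

\subsection{Removing a few directions}

Fix $k\ge1$ and $\sigma>s_k(\Bcal)$, and set
\begin{equation}\label{eq:param}
\ell\coloneqq\log_2\bigl(4n(1+R(\Bcal)/\sigma)\bigr),\qquad
\beta\coloneqq\lceil32k\ell\rceil\ge64,\qquad W\coloneqq\sigma\beta\ell^2 .
\end{equation}
In this subsection we assume $\beta\le n$. Lemma~\ref{lem:predict} gives a family $\mathcal P$ of at most $2^{\beta/32}$ predictors of accuracy $2\sigma$ for $\Bcal$.

We know only that $\Bcal$ has no $\sigma$-tree of depth $k$. It may still have shallow trees with very large margins. We shall show that a small subspace accounts for all of them. The first step concerns Gaussian widths, and uses Pisier's inequality in the manner of~\cite{MP}.

\begin{lemma}\label{lem:width}
There is a subspace $E_0$ with $\dim E_0<\beta$ such that $w(\Gamma^{1/2}\Bcal)\le CW$ for every matrix $\Gamma$ that vanishes on $E_0$ and satisfies $0\preceq\Gamma\preceq4I$ and $\tr\Gamma\le2\beta$.
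\end{lemma}

\begin{proof}
Call a matrix $\Lambda$ with $n$ rows \emph{admissible} if $\EE\|\Lambda g\|\le1$. We claim that an admissible matrix with $d\in[\beta,2\beta]$ columns satisfies
\begin{equation}\label{eq:det}
\det(\Lambda^\top\Lambda)^{1/2}<(8\sigma)^d .
\end{equation}
Suppose not. The point $\Lambda g/2$ lies in $\Bcal$ with probability at least $1/2$. Its coordinates along the $d$ left singular vectors are independent, with densities bounded by $1/\lambda_j(\Lambda)$. A fixed member of $\mathcal P$ is therefore accurate on these vectors with probability at most $\prod_j4\sigma/\lambda_j(\Lambda)\le2^{-d}$. This gives $1/2\le2^{\beta/32-\beta}$, a contradiction.

We now build a matrix block by block, and let $E_0$ be its current range. Suppose that $\dim E_0<\beta$, and that $\lambda_j(P_{E_0^\perp}\Lambda)>16\sigma\beta/j$ for some admissible $\Lambda$ and some $j\le\beta$. Let the columns of $O$ be the top $j$ right singular vectors of $P_{E_0^\perp}\Lambda$. By Jensen's inequality, $\Lambda O$ is admissible. Append the block $\frac{j}{2\beta}\Lambda O$. This multiplies the square root of the Gram determinant by at least $(8\sigma)^j$.

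If the number of columns reached some $d\ge\beta$, then $d<2\beta$, and the whole matrix would be admissible by the triangle inequality. That contradicts~\eqref{eq:det}. So the process ends with $\dim E_0<\beta$ and
\begin{equation}\label{eq:sing}
\lambda_j(P_{E_0^\perp}\Lambda)\le16\sigma\beta/j\qquad\text{for all admissible $\Lambda$ and all $j\le\beta$.}
\end{equation}

Let $H\in\RR^{\beta\times n}$ vanish on $E_0$. Choose a measurable maximizer $x(g)$ of $\scal g{Hx}$ on $\Bcal$, and put $\Lambda\coloneqq\EE[x(g)g^\top]$. By Fact~\ref{fact}(i), $\Lambda/(C\ell)$ is admissible. Thus~\eqref{eq:sing} yields
\[
w(H\Bcal)=\tr(H\Lambda)\le\lambda_1(H)\sum_{j\le\beta}\lambda_j(P_{E_0^\perp}\Lambda)\le CW\lambda_1(H).
\]
Apply this to $H=G\Gamma^{1/2}$, where $G$ is a $\beta\times n$ standard Gaussian matrix, and average over $G$. The left side becomes $\EE\|g\|_2\,w(\Gamma^{1/2}\Bcal)\ge\frac12\sqrt\beta\,w(\Gamma^{1/2}\Bcal)$. By Fact~\ref{fact}(iii), the right side is at most $CW\sqrt\beta$.
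\end{proof}

The following is the geometric core of the paper. If shallow trees with large margins survived the removal of every small subspace, then an average of leaves from many independent such trees would encode too many signs.

\begin{theorem}\label{thm:remove}
There is a subspace $E$ with $\dim E\le Ck\ell^2$ such that $\Kcal\coloneqq P_{E^\perp}\Bcal$ satisfies
\[
\alpha\,D_\alpha(\Kcal)\le C\sigma k\ell^3\qquad\text{for all }\alpha\ge\sigma .
\]
\end{theorem}

\begin{proof}
Fix $j\le k$. By Lemma~\ref{lem:width} and Fact~\ref{fact}(ii), there is an absolute constant $C_1\ge1$ with the following property. For every $\Gamma$ as in that lemma, $\Bcal$ can be partitioned into at most $e^{j/32}$ cells of diameter at most $C_1W/\sqrt j$ in the seminorm $\|\Gamma^{1/2}\cdot\|_2$. Put $\alpha_j\coloneqq10C_1W/j$. We claim that there is a subspace $E_j$ with $\dim E_j\le\beta$ such that no $\alpha_j$-tree of depth $j$ in $\Bcal$ has all its directions orthogonal to $E_0+E_j$. Assume the contrary.

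\emph{Spreading the directions.} For an $\alpha_j$-tree $\tau$ of depth $j$ with directions in $E_0^\perp$, let $\Gamma_\tau\coloneqq\EE_\xi\sum_te_te_t^\top$, where $\xi$ is uniform. A matrix $\Delta\succeq0$ of trace $1$ has fewer than $\beta$ eigenvalues above $1/\beta$. By assumption, some such tree has its directions orthogonal to the corresponding eigenvectors, and then $\tr(\Delta\Gamma_\tau)\le j/\beta$. The minimax theorem now gives a finitely supported random tree $\tau$ with $\EE\Gamma_\tau\preceq(2j/\beta)I$.

Let $\nu\coloneqq\lceil\beta/j\rceil$, so that $\beta\le\nu j\le2\beta$. The matrix $\Gamma\coloneqq\nu\,\EE\Gamma_\tau$ satisfies the hypotheses of Lemma~\ref{lem:width}. Fix a partition of $\Bcal$ into cells for this $\Gamma$.

\emph{Bounding the interference.} Draw $\nu$ independent copies of $\tau$, each with its own uniform signs. Let $x_i$ be the leaf reached in copy $i$, and let $e_{it}$, $h_{it}$, $\xi_{it}$ be the directions, thresholds and signs along its path. Let $\mu_i$ be the conditional mean of $x_i$, given the $i$th tree and the cell of $x_i$. By convexity, $\bar x\coloneqq\frac1\nu\sum_ix_i\in\Bcal$. We have
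\begin{equation}\label{eq:decode}
\nu\scal{e_{it}}{\bar x}-\sum_{i'\ne i}\scal{e_{it}}{\mu_{i'}}-h_{it}
=\bigl(\scal{e_{it}}{x_i}-h_{it}\bigr)+I_{it},\qquad
I_{it}\coloneqq\sum_{i'\ne i}\scal{e_{it}}{x_{i'}-\mu_{i'}} .
\end{equation}
The term in parentheses has sign $\xi_{it}$ and absolute value at least $\alpha_j$. The vectors $x_{i'}-\mu_{i'}$ with $i'\ne i$ have mean zero, and are independent of each other and of $e_{it}$. Moreover, $\mu_{i'}$ lies in the convex hull of the cell of $x_{i'}$. Therefore
\[
\sum_{i,t}\EE I_{it}^2\le\sum_{i'}\EE\|\Gamma^{1/2}(x_{i'}-\mu_{i'})\|_2^2\le\frac{\nu C_1^2W^2}{j}=\frac{\nu j\,\alpha_j^2}{100}.
\]
By Markov's inequality, with probability at least $1/2$ we have $|I_{it}|\le\alpha_j/2$ for at least three quarters of the pairs $(i,t)$. Fix the $\nu$ trees so that this remains true when only the signs are random.

\emph{Guessing the signs.} Order the pairs $(i,t)$ lexicographically. Any possible list of $\nu$ cells determines vectors $\mu_1,\dots,\mu_\nu$. Together with a member of $\mathcal P$, it defines a guessing rule: replace $\scal{e_{it}}{\bar x}$ by its prediction on the left side of~\eqref{eq:decode}, and guess the sign of the result. This guess depends only on the earlier signs. There are at most $e^{\nu j/32}2^{\beta/32}\le e^{\nu j/16}$ such rules.

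For the true cells and an accurate predictor, the replacement causes an error of at most $2\sigma\nu\le4\sigma\beta/j<\alpha_j/2$. That rule is right whenever $|I_{it}|\le\alpha_j/2$. Fact~\ref{fact}(iv) and a union bound give $1/2\le e^{\nu j/16-\nu j/8}\le e^{-4}$. This contradiction proves the claim.

\emph{Conclusion.} Let $E$ be the sum of $E_0$ and of the $E_j$ with $j\le k$ a power of two. Then $\dim E\le Ck\ell^2$. The directions of a tree in $\Kcal$ can be projected onto $E^\perp$ and normalized without loss of margin, and its leaves can then be lifted to $\Bcal$. Hence $d\coloneqq D_\alpha(\Kcal)<k$ for $\alpha\ge\sigma$. If $d\ge1$, apply the claim to the largest power of two $j\le d$. It gives $\alpha<\alpha_j$, so $\alpha d\le20C_1W\le C\sigma k\ell^3$.
\end{proof}

\subsection{Center rules and the upper bound}

Theorem~\ref{thm:remove} allows us to sum over all scales of the margin. Sums of this kind appear in proper online learning~\cite{DG}, and the symmetrization used below comes from~\cite{RST}.

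\begin{proposition}\label{prop:rule}
If $\sigma>s_k(\Bcal)$, then $\Bcal$ has a center rule of margin $10\sigma$ and length $Ck\ell^5$, with $\ell$ as in~\eqref{eq:param}.
\end{proposition}

\begin{proof}
If $n\le Ck\ell^5$, take $E=\RR^n$ and $\rk\equiv0$. We may thus assume that $n$ exceeds a large multiple of $k\ell^5$. Take $E$ and $\Kcal$ from Theorem~\ref{thm:remove}, and let $H=C\sigma k\ell^3$ be the bound given there.

We define a rank on the nonempty compact convex subsets of $\Kcal$. Each has rank at least $0$. A set $X$ has rank at least $t+1$ if, for every $z\in\Kcal$, some $X'\subset X$ of rank at least $t$ satisfies $\dist(z,X')\ge10\sigma$. This rank is monotone under inclusion. If $X$ has finite rank $t$, let $z(X)$ be a point showing that its rank is not at least $t+1$. Composing these two maps with $P_{E^\perp}$ gives a center rule of margin $10\sigma$. It remains to prove that $\Kcal$ has rank less than $T\coloneqq\lfloor4\ell^2H/\sigma\rfloor+1$. Note that $T\le n$.

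Let $X$ have rank at least $t+1$. Call $(X',u,h)$ a \emph{cut} if $X'\subset X$ has rank at least $t$, $u$ is a unit vector, and $\scal ux\ge h$ on $X'$. For every $z\in\Kcal$, some cut has $h-\scal uz\ge10\sigma$. By the minimax theorem, there is a finitely supported distribution on cuts with
\begin{equation}\label{eq:cuts}
\EE\bigl[h-\scal uz\bigr]\ge9\sigma\qquad\text{for all }z\in\Kcal .
\end{equation}

Suppose that $\Kcal$ has rank at least $T$. Starting from $\Kcal$, perform $T$ steps as follows. At step $t$, draw two independent cuts $(X_t^\pm,u_t^\pm,h_t^\pm)$ from the distribution~\eqref{eq:cuts} of the current set. Then draw a fair sign $\xi_t$ and move to $X_t^{\xi_t}$. Let $x$ be a point of the final set, determined by the chosen cuts only, and put
\[
a_t\coloneqq h_t^{-\xi_t}-\scal{u_t^{-\xi_t}}{x}\le2R(\Kcal).
\]
Given all the chosen cuts, the discarded cut of step $t$ still has the distribution of that step. Hence $\EE a_t\ge9\sigma$.

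For $\sigma\le\alpha<R(\Kcal)/2$, let $T_\alpha$ count the steps with $a_t>4\alpha$. Apply Lemma~\ref{lem:predict} to $\Kcal$ and to the sequence $u_1^+,u_1^-,\dots,u_T^+,u_T^-$. Say that a predictor \emph{rejects} a cut $(X',u,h)$ if its output for $u$ is less than $h-2\alpha$. A predictor that is accurate for $x$ rejects no chosen cut, and it rejects at least $T_\alpha$ discarded ones.

A fixed predictor makes its rejections at step $t$ before $\xi_t$ is drawn. So the probability that it rejects a cut in at least $i$ steps, without ever rejecting a chosen one, is at most $2^{-i}$. It follows that $\Pr(T_\alpha\ge i)\le2^{\ell D_\alpha(\Kcal)-i}$. Since $\Kcal=-\Kcal$, we have $D_\alpha(\Kcal)\ge1$, and so
\[
\EE T_\alpha\le\ell D_\alpha(\Kcal)+2\le2\ell H/\alpha .
\]
Summing over the at most $\ell$ values $\alpha=2^i\sigma<R(\Kcal)/2$ with $i\ge0$, we obtain
\[
9\sigma T\le\sum_t\EE a_t\le4\sigma T+\sum_\alpha8\alpha\,\EE T_\alpha\le4\sigma T+16\ell^2H .
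\]
This contradicts the choice of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $c$ has the least Euclidean norm in $\Mcal$, we have $\bar r\le\|c\|\le\kappa\bar r$. If $c=0$ or $\eps\ge\kappa$, return $c$.

Otherwise, let $k\coloneqq\kk(\eps/200)$. Choose $\sigma\in(s_k(\Bcal),2R(\Bcal)]$ and $\sigma'\in(s_k(\Bcal^\circ),2R(\Bcal^\circ)]$ with $\sigma\sigma'=\eps/200$. Both $R(\Bcal)/\sigma$ and $R(\Bcal^\circ)/\sigma'$ are at most $400\kappa/\eps$, so $\ell=O(L)$ for both balls. By Proposition~\ref{prop:rule} and Theorem~\ref{thm:well}, Algorithm~\ref{alg} with $\gamma=\eps/2$ tests any radius with $CkL^5$ projections.

Maintain a point $x\in\Mcal$ and a lower bound $\underline r\le\bar r$, initially $c$ and $\|c\|/\kappa$. Put $q\coloneqq\|x\|/((1+\gamma)\underline r)$. While $q>(1+\eps)/(1+\gamma)$, test the radius $r=\underline r\sqrt q$. If the answer is ``inconsistent'', set $\underline r\coloneqq r$; otherwise replace $x$ by the returned point. By Lemma~\ref{lem:product}, the new value of $q$ is at most $\sqrt q$. After $O(L)$ tests we have $\|x\|\le(1+\eps)\bar r$. Thus $N(\eps)\le CL^6\kk(\eps/200)$, and Lemma~\ref{lem:stable} completes the proof.
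\end{proof}

\section{A matching lower bound}\label{sec:lower}

We now construct a resisting oracle, as Nemirovsky did for linear equations~\cite{Nemirovsky}. A general ball has no rotational symmetry in which to hide the solution. We hide a primal point and a dual point among the leaves of two trees instead. The statement is given in a local form, which also covers small $\eps$.

\begin{theorem}\label{thm:lower}
Let $\eps>0$, and let $X\subset\Bcal$ and $Y\subset\Bcal^\circ$ satisfy $\scal xy\ge1-2\eps$ for all $x\in X$ and $y\in Y$. If $s_k(X)s_k(Y)>320\eps$, then $N(\eps)\ge k/(CL^2)$.
\end{theorem}

\begin{proof}
After multiplying the norm by a constant, we may assume that $X$ and $Y$ both contain $\sigma$-trees of depth $k$, with $\sigma^2=320\eps$. Put
\[
R\coloneqq\max\{R(\Bcal),R(\Bcal^\circ)\},\qquad
\delta\coloneqq\frac{\min\{\eps,1\}}{100R},\qquad a\coloneqq1+2\eps .
\]
We have $\sigma\le R\le\kappa/\sigma$. Hence $\delta\le\sigma/2$, and both $\log(R/\delta)$ and $\log(2k)$ are $O(L)$.

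The oracle keeps two sets of \emph{candidates}, $S$ and $S'$, which are initially the leaves of the two trees. It discards some candidates, and moves each of the others by at most $\delta$ in total. The trees thus retain margin $\sigma/2$, and at all times
\begin{equation}\label{eq:close}
\|x\|\le1+R\delta,\qquad\|y\|_*\le1+R\delta,\qquad|\scal xy-a|\le5\eps
\end{equation}
for $x\in\conv S$ and $y\in\conv S'$. The oracle also keeps a subspace $F$, initially $\{0\}$, such that $P_F$ is constant on $S$ and constant on $S'$. It uses three operations.

\emph{Freezing a vector $v$.} If $v\notin F$, let $f$ be the unit vector along $P_{F^\perp}v$. Move each candidate along $f$ so that its $f$-coordinate is rounded to a multiple of $\delta/\sqrt n$. In each set keep the candidates with the most frequent value, and add $f$ to $F$. A fraction at least $2^{-CL}$ of each set survives. Different moves are orthogonal, so their total length is at most $\delta$. In each set we are free to round up or down. We can therefore preserve a one-sided inequality for $\scal v\cdot$ on each set.

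\emph{Completing a vector $v\in F$ with $\|v\|_2\le1$.} Freeze three new orthonormal directions in $F^\perp$. Their span contains a unit vector orthogonal to all surviving candidates. Adding a multiple of it to $v$ gives a unit vector that has the same inner products with the candidates as $v$.

\emph{Separating.} We discard candidates until
\begin{equation}\label{eq:sep}
\dist(\lambda x+\mu y,F)^2\ge20\eps|\lambda\mu|\qquad
\text{for all }\lambda,\mu\in\RR,\ x\in\conv S,\ y\in\conv S'.
\end{equation}
To do so, consider $\phi(\theta)\coloneqq\dist(\theta\conv S+(1-\theta)\conv S',F)$ on $[0,1]$. This function is convex and $4R$-Lipschitz, and it can only increase when candidates are discarded.

For any given $\theta$ we can enforce $\phi(\theta)\ge\sigma/4$. Say $\theta\ge1/2$, the other case being symmetric. Take the node given by Lemma~\ref{lem:split}(ii) for $S$, and let $e$ be the projection of its direction onto $F^\perp$. As $P_F$ is constant on $S$, there is $h$ such that $\scal ex\ge h+\sigma/2$ on one branch and $\scal ex\le h-\sigma/2$ on the other. If $\theta h+(1-\theta)\scal ey\ge0$ for at least half of the $y\in S'$, keep those $y$ and the first branch. Otherwise keep the remaining $y$ and the second branch. Then $\scal e{\theta x+(1-\theta)y}$ has constant sign and absolute value at least $\sigma/4$, as required.

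Apply this to the midpoint of the interval $\{\theta\mid\phi(\theta)<\sigma/8\}$. The new interval lies on one side of that midpoint, at distance at least $\sigma/(32R)$ from it. After $O(L)$ repetitions it is empty. Now do the same with $-S'$ in place of $S'$. We obtain $\dist(\lambda x+\mu y,F)\ge(|\lambda|+|\mu|)\sigma/8$, which implies~\eqref{eq:sep}. A fraction at least $2^{-CL^2}$ of each set survives.

\smallskip
With these operations, the oracle maintains orthogonal subspaces $U,V\subset F$ and a fixed vector $c\in V$ such that
\begin{equation}\label{eq:inv}
P_Vx=c,\qquad P_Uy=0,\qquad\scal cy=a\qquad\text{for all }x\in S,\ y\in S'.
\end{equation}
Later moves are orthogonal to $F$, so they do not affect these equations.

\emph{Initialization.} Separate. For $\lambda,\mu\ge0$, the bounds~\eqref{eq:close} and~\eqref{eq:sep} give
\[
\|\lambda x+\mu y\|_2^2=\|\lambda x-\mu y\|_2^2+4\lambda\mu\scal xy\ge4a\lambda\mu
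\]
on the two convex hulls. Consequently, for each $\theta\in[0,1]$, the function
\[
\theta\min_{x\in S}\scal vx+(1-\theta)\min_{y\in S'}\scal vy-2\sqrt{a\theta(1-\theta)}
\]
has a nonnegative maximum over $\|v\|_2\le1$. It is concave in $v$ and convex in $\theta$, so a single $v$ makes it nonnegative for all $\theta$. For this $v$, the two minima are positive and their product is at least $a$. Freeze $v$, rounding up. Scale $v$ down until $\scal vx\scal vy=a$, and complete it to a unit vector $\hat v$. Then~\eqref{eq:inv} holds with $U\coloneqq\{0\}$, $V\coloneqq\RR\hat v$ and $c\coloneqq\scal{\hat v}x\hat v$.

\emph{Answering a query $z$.} We enlarge $U$ and $V$ until $z\in U\oplus V$, and answer $c+P_Uz$. Let $\Pi$ be the projection onto $(U\oplus V)^\perp$. If $\Pi z=0$, no enlargement is needed. Otherwise, freeze $q\coloneqq\Pi z/\|\Pi z\|_2$, and let $p\coloneqq\scal qx$ and $p'\coloneqq\scal qy$ be the common values on $S$ and $S'$. If $p=0$, add $q$ to $V$. If $p\ne0=p'$, add $q$ to $U$.

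In the remaining case, separate. By~\eqref{eq:inv} and~\eqref{eq:close}, we have $|\scal{\Pi x}{\Pi y}|=|\scal xy-a|\le5\eps$ on the convex hulls. For $\theta\in[0,1]$, put $\lambda=\theta/p$ and $\mu=(1-\theta)/p'$. The range of $\Pi$ contains $q$ and $F^\perp$, which are orthogonal, so~\eqref{eq:sep} gives
\begin{align*}
\|\Pi(\lambda x-\mu y)\|_2^2
&=\|\Pi(\lambda x+\mu y)\|_2^2-4\lambda\mu\scal{\Pi x}{\Pi y}\\
&\ge\scal q{\lambda x+\mu y}^2+\dist(\lambda x+\mu y,F)^2-20\eps|\lambda\mu|\ \ge\ 1 .
\end{align*}
Thus the convex hull of $\Pi S/p$ and $-\Pi S'/p'$ is at distance at least $1$ from the origin. It follows that some unit vector $v$ in the range of $\Pi$ satisfies
\[
\alpha_1\coloneqq\scal vx/p\ge1,\qquad\alpha_2\coloneqq-\scal vy/p'\ge1
\]
for all candidates. Freeze $v$, preserving these inequalities, so that $\alpha_1$ and $\alpha_2$ become constants. The vector
\[
\frac{2v+(\alpha_2-\alpha_1)q}{\alpha_1+\alpha_2}
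\]
has inner product $p$ with every $x\in S$ and $-p'$ with every $y\in S'$. Its length is at most $(2+|\alpha_2-\alpha_1|)/(\alpha_1+\alpha_2)\le1$. Complete it to a unit vector $q'$, which is still in the range of $\Pi$. The vectors $q+q'$ and $q-q'$ are orthogonal to each other, the first is orthogonal to $S'$, and the second is orthogonal to $S$. Add the first to $U$ and the second to $V$. Then~\eqref{eq:inv} persists and $z\in U\oplus V$.

\emph{Conclusion.} The initialization and each query retain a fraction at least $2^{-CL^2}$ of each set. If $(T+1)CL^2\le k-1$, the oracle can therefore answer $T$ queries while keeping at least two candidates in each set. Two candidates of the same set are distinct and have the same projection onto $F$. So $F\ne\RR^n$ throughout, and new directions are always available.

All answers agree with the projection onto $\Mcal_0\coloneqq c+U$, and also with the projection onto $\Mcal_1\coloneqq c+V^\perp$. A method with $T$ queries returns the same point $\hat x$ for both, so $\hat x\in\Mcal_0$. Then $\scal y{\hat x}=a$ for $y\in S'$, whence $\|\hat x\|\ge a/(1+R\delta)$. On the other hand, $S\subset\Mcal_1$, so the optimal value for $\Mcal_1$ is at most $1+R\delta$. Since $a/(1+R\delta)^2>1+\eps$, the method fails on $\Mcal_1$. Hence $(N(\eps)+1)CL^2>k-1$. As $N(\eps)\ge1$, the theorem follows.
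\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $\eps\ge1$, the sets $X=\Bcal$ and $Y=\Bcal^\circ$ satisfy $\scal xy\ge-1\ge1-2\eps$. Apply Theorem~\ref{thm:lower} with $k=\kk(400\eps)-1$, or use $N(\eps)\ge1$ if this number is zero. We get $N(\eps)\ge\kk(400\eps)/(CL^2)$, and Lemma~\ref{lem:stable} completes the proof.
\end{proof}

\section{Basis pursuit and other norms}\label{sec:examples}

Two simple estimates suffice to evaluate the margins of the usual norms.

\begin{lemma}\label{lem:estimate}
\leavevmode
\begin{itemize}
\item[(i)] If $X$ contains all the points $x_0+\sigma\sum_{t\le k}\pm f_t$, with $f_1,\dots,f_k$ orthonormal, then $s_k(X)\ge\sigma$.
\item[(ii)] If every point of $X$ is within distance $\rho$ of $X_1$, then $s_k(X)\le2\rho/\sqrt k+Cw(X_1)/k$. In particular, $s_k(X)\le2R(X)/\sqrt k$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take $e_t=f_t$ and $h_t=\scal{f_t}{x_0}$. For (ii), Fact~\ref{fact}(ii) covers $X$ by at most $e^{k/32}$ Euclidean balls of radius $\rho_1=\rho+Cw(X_1)/\sqrt k$. Given a $\sigma$-tree of depth $k$, run the perceptron from the center $z$ of each ball: guess $\xi_t$ as the sign of $\scal{e_t}z-h_t$, and add $\sigma\xi_te_t$ to $z$ after a mistake. Each mistake lowers $\|z-x_\xi\|_2^2$ by at least $\sigma^2$. So on every path one of these rules makes at most $\rho_1^2/\sigma^2$ mistakes. Since $e^{k/32-k/8}<1$, Fact~\ref{fact}(iv) forces $\rho_1^2/\sigma^2>k/4$.
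\end{proof}

Below, $\approx$ means equality up to a factor $C\log^C(2n)$. All norms in this section have $\kappa\le n$.

\begin{corollary}[Basis pursuit]\label{cor:bp}
For the $\ell_1$-norm and $1/n\le\eps\le\sqrt n$, we have $N(\eps)\approx n^{1/3}\eps^{-2/3}$.
\end{corollary}

\begin{proof}
Here $w(\Bcal)\le C\sqrt{\log(2n)}$ and $R(\Bcal^\circ)=\sqrt n$. Lemma~\ref{lem:estimate}(ii) gives $s_k(\Bcal)s_k(\Bcal^\circ)\le C\sqrt{n\log(2n)}\,k^{-3/2}$, and the upper bound follows from Theorem~\ref{thm:main}(i).

For $1\le k\le n/4$, let $X$ be the probability simplex on the first $2k$ coordinates. Let $Y$ be the face of $[-1,1]^n$ on which these coordinates equal $1$. Then $\scal xy=1$ on $X\times Y$. Placing mass $1/k$ on one coordinate from each of $k$ pairs gives $s_k(X)\ge1/(\sqrt2k)$. Forming $k$ equal blocks among the other coordinates gives $s_k(Y)\ge\sqrt{n/(4k)}$. So Theorem~\ref{thm:lower} applies with $k=\lfloor n^{1/3}\eps^{-2/3}/C\rfloor$. If this number is zero, $N(\eps)\ge1$ suffices.
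\end{proof}

A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. This class includes the $\ell_p$-norms, the sorted $\ell_1$-norms and the Orlicz norms.

\begin{corollary}\label{cor:others}
The number $N(1)$ of projections needed to solve~\eqref{NM} within a factor $2$ is as follows.
\begin{itemize}
\item[(i)] For a symmetric norm, let $\varphi(j)$ be the norm of a vector with $j$ ones and $n-j$ zeros. Then
\[
N(1)\approx\min\{k\mid\Theta_k\le k\},\qquad\text{where }\ \Theta_k\coloneqq\max_{k\le i,j\le n}\frac{\varphi(i)/\sqrt i}{\varphi(j)/\sqrt j}.
\]
For the $\ell_p$-norm this gives $N(1)\approx n^{\vartheta/(1+\vartheta)}$, with $\vartheta=|1/p-1/2|$.
\item[(ii)] For the sum of the Euclidean norms of $G$ disjoint groups of size $n/G$, we have $N(1)\approx\min\{G^{1/2},n^{1/3}\}$.
\item[(iii)] For the nuclear norm on $d\times d$ matrices, we have $N(1)\approx d^{1/2}$.
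\end{itemize}
\end{corollary}

\begin{proof}
In each case we estimate $s_k(\Bcal)s_k(\Bcal^\circ)$ and apply Theorem~\ref{thm:main}. It is enough to consider $k\le n$, because $n+1$ projections determine $\Mcal$.

For (i), let $\rho_k\coloneqq\max_{k\le j\le n}\sqrt j/\varphi(j)$. Taking $k$ blocks of size $\lfloor j/k\rfloor$ with entries $\pm1/\varphi(j)$ gives $s_k(\Bcal)\ge\rho_k/\sqrt{2k}$. By averaging over permutations, the dual norm of a vector with $j$ ones is $j/\varphi(j)$. So the $k$ largest entries of any $x\in\Bcal$ have $\ell_1$-norm at most $k/\varphi(k)\le\sqrt k\rho_k$. The $j$th largest entry is at most $1/\varphi(j)$ in absolute value, so the other entries have Euclidean norm at most $\rho_k\sqrt{\ln n}$. Lemma~\ref{lem:estimate}(ii) now gives $s_k(\Bcal)\approx\rho_k/\sqrt k$. The same argument for the dual norm yields $s_k(\Bcal)s_k(\Bcal^\circ)\approx\Theta_k/k$. The claim follows because $\Theta_k$ is nonincreasing. For the $\ell_p$-norm, $\Theta_k=(n/k)^\vartheta$.

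For (ii), let $d\coloneqq n/G$. We have $R(\Bcal)=1$ and $w(\Bcal)\le C\sqrt{d\log(2n)}$. Together with a cube supported on $\lceil k/d\rceil$ groups, this gives $s_k(\Bcal)\approx\min\{k^{-1/2},\sqrt d/k\}$. The dual ball has radius $\sqrt G$ and contains $[-d^{-1/2},d^{-1/2}]^n$, so $s_k(\Bcal^\circ)\approx\sqrt{G/k}$.

For (iii), $\Bcal$ has radius $1$ and contains the Euclidean unit ball of the first row. The dual ball has radius $\sqrt d$ and contains all diagonal sign matrices. So the product of the margins is at most $4\sqrt d/k$ for all $k$, and at least $\sqrt{d/2}/k$ for $k\le d$.
\end{proof}

At a constant approximation factor, accelerated gradient descent is thus already near-optimal for the nuclear norm, and for group norms whose groups have size at least $\sqrt G$. For the $\ell_1$- and $\ell_p$-norms, the exponents are those obtained in~\cite{EV,AKPS} with a stronger operation, namely least squares solves with freely chosen weights.

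\section{Concluding remarks}\label{sec:concluding}

For every norm, the product $s_k(\Bcal)s_k(\Bcal^\circ)$ determines, up to logarithmic factors, how many projections onto $\Mcal$ a deterministic method needs to solve~\eqref{NM} within any factor of at least $2$. The upper bound holds at all accuracies, and for basis pursuit it is optimal down to $\eps=1/n$. We have not tried to optimize the powers of $L$.

Three questions remain open. First, we have counted only projections. The center rule of Proposition~\ref{prop:rule} is defined by a recursion, and we do not know how to evaluate it efficiently. Second, the resisting oracle applies only to deterministic methods. Third, for small $\eps$ the true count depends on how $\Bcal$ and $\Bcal^\circ$ meet their supporting hyperplanes. Theorem~\ref{thm:lower} takes this into account, but we have no matching upper bound of that local kind.

\end{document}
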